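# A Short Proof of Convergence for Computational Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mechanisms can be learned by projected stochastic subgradient descent, with incentive constraints enforced through approximate best responses. Zhao, Greenwald, Jiang, Goktas, and Chen prove that this method approaches Moreau stationarity, by bounding the distance from its expected update to a Clarke subdifferential. We give a short proof of their theorem that uses no subdifferentials. Freezing the oracle's policies and the hinge selectors produces a smooth function that lies below the objective. Comparing the two functions at one point supplies the inequality needed for descent on the Moreau envelope. The proof covers both of their objectives, arbitrary step sizes, and every admissible Moreau parameter. It also shows that convergence requires neither Clarke–Danskin regularity nor oracle stability, and that the oracle's error enters linearly rather than through its square root.

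## 1 Introduction

Dynamic mechanism design (DMD) asks a principal to choose rules under which agents report truthfully as their private information changes. Checking truthfulness means solving a sequential decision problem for each agent, which can usually be done only approximately. Zhao et al. [7] therefore train a parameterized mechanism against *deviation oracles*, which return nearly optimal reporting policies. Their main result [7, Theorem 4.1] bounds the stationarity of the trained mechanism by an optimization term, a noise term, and an oracle term.

Their proof treats each update as a perturbed subgradient. A growth condition places the oracle's policy near a best response, and an assumed Danskin formula turns that best response into a Clarke subgradient. The subgradients are then averaged and combined with those of the hinge penalties. Finally, the resulting bias vector is carried through the Moreau-envelope analysis of Davis and Drusvyatskiy [1].

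Jin et al. [4] take a more direct route in minimax optimization: an approximate maximizer defines a smooth lower bound on the objective, so only its error in value matters. Their argument does not give the whole theorem of [7]. It needs a Moreau parameter $\alpha<1/L$, where $L$ is the smoothness constant of the functions being maximized. The theorem allows every $\alpha<1/\rho$, where $\rho$ is a weak-convexity modulus of their maximum, and $\rho$ can be far smaller than $L$.

This paper makes two changes to that route. First, we freeze the hinge selectors together with the policies, so that one smooth function accounts for every nonsmooth term. Second, we evaluate this function only part of the way from the iterate to its proximal point. At a fraction $t$ of the way, the objective has decreased by order $t$, while the curvature $L$ costs only order $t^2$. Thus $L$ no longer restricts $\alpha$.

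In summary, the full theorem follows from two chains of inequalities and a telescoping sum. To our knowledge, this is its simplest proof at full strength. When $\alpha<1/L$, the choice $t=1$ recovers the inequality of Jin et al., and we do not claim to shorten their argument in that special case. The only result we import is the classical formula for the gradient of a Moreau envelope.

## 2 Mechanism Optimization with Deviation Oracles

We first recall the objectives and the algorithm of [7], and then the stationarity measure. The dynamic environment enters only through its expected payoffs.

### 2.1 Payoffs and Objectives

**Payoffs.** Mechanisms are indexed by a nonempty compact convex set $\Theta\subseteq\mathbb R^d$. Under truthful reporting, the principal earns $u_0(\theta)$ and agent $i\in[n]$ earns $u_i(\theta)$. If agent $i$ alone switches to a policy $\pi_i\in\Pi_i$, she earns $R_i(\pi_i;\theta)$. Her *deviation value* is $V_i(\theta)\doteq\sup_{\pi_i\in\Pi_i}R_i(\pi_i;\theta)$.

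**Objectives.** Write $[a]_+\doteq\max\{a,0\}$. Given weights $\beta_1,\beta_2>0$ and a payoff target $\delta$, the *penalty objective* $G$ and the *acceptance objective* $H$ are

$$
G\doteq-u_0+P,\qquad H\doteq[\delta-u_0]_++P,\qquad P\doteq\beta_1\sum_{i\in[n]}(V_i-u_i)+\beta_2\sum_{i\in[n]}[-u_i]_+ .
$$

Throughout, $F$ denotes either one.

### 2.2 Algorithm and Stationarity

**Updates.** Fix $\theta_0\in\Theta$ and step sizes $\eta_k>0$. Let $\mathcal F_k$ be the history before the oracle call at iteration $k$. The oracle returns possibly random policies $\pi_i^k$, whose *value gaps* are

$$e_{i,k}\doteq V_i(\theta_k)-R_i(\pi_i^k;\theta_k)\ge0 .$$

Let $s_+:\mathbb R\to[0,1]$ equal $1$ on positive numbers and $0$ on negative numbers, so that $a\,s_+(a)=[a]_+$. The *hinge selectors* are $s_{i,k}\doteq s_+(-u_i(\theta_k))$ for $i\in[n]$. We set $s_{0,k}\doteq s_+(\delta-u_0(\theta_k))$ for $H$ and $s_{0,k}\doteq1$ for $G$.

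Given estimators $\widehat g^{\,k}_{U,i}$ of $\nabla u_i(\theta_k)$ and $\widehat g^{\,k}_{R,i}$ of $\nabla_\theta R_i(\pi_i^k;\theta_k)$, the algorithm computes

$$
g_k\doteq-s_{0,k}\widehat g^{\,k}_{U,0}+\beta_1\sum_{i\in[n]}\big(\widehat g^{\,k}_{R,i}-\widehat g^{\,k}_{U,i}\big)-\beta_2\sum_{i\in[n]}s_{i,k}\widehat g^{\,k}_{U,i},
\qquad
\theta_{k+1}\doteq\operatorname{proj}_\Theta(\theta_k-\eta_kg_k). \tag{1}
$$

After $K$ iterations it outputs $\theta_{\tau_K}$, where $\tau_K\in\{0,\dots,K-1\}$ is drawn independently with $\mathbb P(\tau_K=k)=\eta_k/S_K$ and $S_K\doteq\sum_{k<K}\eta_k$.

**Stationarity.** Let $\rho\ge0$ be any number for which $F$ is *$\rho$-weakly convex* on $\Theta$. This means that $F+\frac\rho2\|\cdot\|^2$ is convex, or equivalently that

$$
F((1-t)x+ty)\le(1-t)F(x)+tF(y)+\tfrac\rho2t(1-t)\|x-y\|^2 \tag{2}
$$

for all $x,y\in\Theta$ and $t\in[0,1]$. Appendix B.2 checks that such a $\rho$ exists and that $F$ is lower semicontinuous.

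Fix any $\alpha\in(0,1/\rho)$ and put $m\doteq1-\alpha\rho\in(0,1]$. The *Moreau envelope*, denoted $F'_\alpha$ in [7], is

$$M(x)\doteq\min_{y\in\Theta}\Big\{F(y)+\tfrac1{2\alpha}\|x-y\|^2\Big\}.$$

For a lower semicontinuous $\rho$-weakly convex $F$ and $\alpha<1/\rho$, the minimizer $y(x)$ exists and is unique, and $M$ is continuously differentiable with

$$\nabla M(x)=\big(x-y(x)\big)/\alpha. \tag{3}$$

See [1, Lemma 2.2], or [6, Theorem 31.5] for the convex case. Stationarity is measured by $\|\nabla M\|$.

## 3 Frozen Objectives and Convergence

Section 2 describes (1) as a step on a nonsmooth objective. In this section, we read it as an unbiased gradient step on a smooth lower bound (Section 3.1) and state the resulting guarantees (Section 3.2). Appendix B contains the formal assumptions and the complete proofs.

### 3.1 Frozen Objectives

For policies $\pi=(\pi_1,\dots,\pi_n)$ and selectors $s\in[0,1]^{n+1}$, define the *frozen objective*

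$$
f_{\pi,s}(\theta)\doteq s_0\big(\delta-u_0(\theta)\big)+\beta_1\sum_{i\in[n]}\big(R_i(\pi_i;\theta)-u_i(\theta)\big)-\beta_2\sum_{i\in[n]}s_iu_i(\theta). \tag{4}
$$

When $F=G$, we fix $s_0=1$ and $\delta=0$. Every frozen objective is smooth and lies below $F$. The next lemma shows that the gradient of any such function is aligned with $\nabla M$, up to its error in value.

**Lemma 1** (Alignment). *Suppose $f\le F$ on $\Theta$ and $\nabla f$ is $L$-Lipschitz on $\Theta$. Then, for all $x\in\Theta$ and $t\in(0,1]$,*

$$
\langle\nabla f(x),\nabla M(x)\rangle\ \ge\ \frac{m-\alpha Lt}{2}\,\|\nabla M(x)\|^2-\frac{F(x)-f(x)}{\alpha t}. \tag{5}
$$

### 3.2 Convergence with Approximate Oracles

Assumptions 1–2 require bounded, uniformly smooth payoffs and unbiased payoff-gradient estimators with bounded second moments. They provide a smoothness constant $L$ for all frozen objectives and a bound $\varsigma_F^2$ on $\mathbb E\|g_k\|^2$.

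**Theorem 3.1** (Convergence in terms of value gaps). *Suppose Assumptions 1–2 hold, and let $\Gamma_k\doteq\beta_1\sum_i\mathbb E[e_{i,k}]$. For $F\in\{G,H\}$, every $\alpha\in(0,1/\rho)$, and every $K\ge1$,*

$$
\mathbb E\|\nabla M(\theta_{\tau_K})\|^2\le
\underbrace{C_1\frac{M(\theta_0)-\inf_\Theta F}{S_K}}_{\text{optimization}}
+\underbrace{C_2\frac{\varsigma_F^2\sum_{k<K}\eta_k^2}{S_K}}_{\text{noise}}
+\underbrace{C_0\frac{\sum_{k<K}\eta_k\Gamma_k}{S_K}}_{\text{oracle}}, \tag{6}
$$

*where $C_1=4/m$, $C_2=2/(\alpha m)$, and $C_0=4(1+2\alpha L)/(\alpha m^2)$.*

Zhao et al. express the oracle term through two stability constants, which we write as $\ell_i$ and $\varepsilon_{i,\mathrm{opt}}$ (Assumption 3). Their theorem follows because a bounded gap is at most a constant times its square root.

**Theorem 3.2** (Theorem 4.1 of [7]). *Suppose Assumptions 1–3 hold and $\mathbb E[e_{i,k}\mid\mathcal F_k]\le\bar\varepsilon_{i,k}$ for all $i$ and $k$. Let*

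$$\Delta_k\doteq\beta_1\sum_{i\in[n]}\ell_i\,\varepsilon_{i,\mathrm{opt}}\sqrt{\bar\varepsilon_{i,k}}.$$

*For $F\in\{G,H\}$ and every $\alpha\in(0,1/\rho)$, there are constants $C_1,C_2,C_3>0$ such that, for all $K\ge1$,*

$$
\mathbb E\|\nabla M(\theta_{\tau_K})\|^2\le
C_1\frac{M(\theta_0)-\inf_\Theta F}{S_K}
+C_2\frac{\varsigma_F^2\sum_{k<K}\eta_k^2}{S_K}
+C_3\frac{\sum_{k<K}\eta_k\Delta_k}{S_K}. \tag{7}
$$

*The constants do not depend on $\theta_0$, the step sizes, or the oracle accuracies. In particular, the left-hand side tends to zero if $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2<\infty$, and $\sum_{k<K}\eta_k\Delta_k/S_K\to0$.*

Table 1 lists the steps of the original proof that are no longer needed. Both proofs use the envelope descent step of [1].

| Step in [7] | Replacement |
|---|---|
| Weak convexity, verified term by term | $F$ is the supremum of the functions (4) |
| Selection of a nearby best response, Danskin formula, and averaging within the Clarke subdifferential | Not needed |
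| Clarke subgradients of the hinges and of the sum | The identity $a\,s_+(a)=[a]_+$ |
| Subgradient inequality for weakly convex functions | Definition (2) and Taylor's inequality at one point |
| Bias vector, controlled through the diameter of $\Theta$ | The scalar gap $F-f$ |

*Table 1: Ingredients of the original proof and their replacements.*

## 4 Conclusion

We proved the outer convergence theorem for computational DMD by comparing the objective with one smooth lower bound at one point per iteration. The oracle affects the analysis only through the payoff it fails to attain. Any bound on its expected value gap, such as the separate natural policy gradient guarantee in [7, Theorem 4.2], can therefore be inserted directly into (6).

## A Additional Related Work

**Moreau-envelope descent.** The use of $M$ as a potential, including inequality (10) below and its telescoping, is due to Davis and Drusvyatskiy [1]. Their one-sided models also bound the objective from below up to a quadratic, but agree with it in expectation at the current iterate.

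**Errors in function value.** Devolder et al. [2] treat approximate maximization as an inexact oracle in convex optimization. The max-oracle theorem of Jin et al. [4], the closest antecedent of this paper, has an error linear in the value gap at $\alpha=1/(2L)$. Lin et al. [5] analyze a stochastic version. Hu et al. [3] obtain a linear dependence on value bias for projected stochastic gradient descent, assuming that the objective and its surrogates share a weak-convexity modulus. The linear oracle term in (6) is an instance of this known phenomenon.

**Relation to this paper.** Moving a short distance along a chord is the textbook way to derive a subgradient inequality from convexity. Lemma 1 applies this device to the proximal chord and stops before the limit $t\to0$, which lets it tolerate a value gap. Our contribution is this use of it, together with (4), to prove the full theorem of [7] directly. No comparison between envelopes with different parameters is required.

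## B Assumptions and Proofs

### B.1 Assumptions

Each condition below is contained in Assumptions 1–2 of [7]. Their Clarke–Danskin condition is omitted.

**Assumption 1** (Payoff regularity). *The functions $u_0,\dots,u_n$ and $R_i(\pi_i;\cdot)$, over all $i\in[n]$ and $\pi_i\in\Pi_i$, are uniformly bounded on $\Theta$ and continuously differentiable. Their gradients are $\Lambda$-Lipschitz on $\Theta$ for a common $\Lambda<\infty$.*

**Assumption 2** (Gradient estimators). *The estimators have second moments at most $\varsigma^2<\infty$ and satisfy*

$$
\mathbb E[\widehat g^{\,k}_{U,i}\mid\mathcal F_k]=\nabla u_i(\theta_k)\quad(0\le i\le n),\qquad
\mathbb E[\widehat g^{\,k}_{R,i}\mid\mathcal F_k,\pi_i^k]=\nabla_\theta R_i(\pi_i^k;\theta_k)\quad(i\in[n]).
$$

**Assumption 3** (Oracle stability). *The best-response sets $\Pi_i^*(\theta)\doteq\arg\max_{\pi_i}R_i(\pi_i;\theta)$ are nonempty. There are constants $\varepsilon_{i,\mathrm{opt}}>0$ and $\ell_i\ge0$ such that, for all $\theta$, $\pi_i$, and $\pi_i'$,*

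$$
\operatorname{dist}(\pi_i,\Pi_i^*(\theta))\le\varepsilon_{i,\mathrm{opt}}\sqrt{V_i(\theta)-R_i(\pi_i;\theta)},
\qquad
\|\nabla_\theta R_i(\pi_i;\theta)-\nabla_\theta R_i(\pi_i';\theta)\|\le\ell_i\operatorname{dist}(\pi_i,\pi_i').
$$

### B.2 Proofs

**Properties of frozen objectives.** Let $w\doteq1+2n\beta_1+n\beta_2$. By the triangle inequality, each $\nabla f_{\pi,s}$ is $L$-Lipschitz with $L\doteq w\Lambda$, and $\varsigma_F=w\varsigma$ is a valid choice.

Since $[a]_+=\max_{0\le s\le1}sa$, we have $F=\sup_{\pi,s}f_{\pi,s}$. Hence $F+\frac L2\|\cdot\|^2$ is a supremum of continuous convex functions on $\Theta$. The bounded function $F$ is therefore lower semicontinuous and weakly convex.

Let $f_k$ be the frozen objective formed from the policies and selectors of iteration $k$. The selectors are $\mathcal F_k$-measurable and reproduce the hinges exactly at $\theta_k$. Together with Assumption 2 and the tower property, this gives

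$$
F(\theta_k)-f_k(\theta_k)=\beta_1\sum_{i\in[n]}e_{i,k},
\qquad
\mathbb E[g_k\mid\mathcal F_k]=\mathbb E[\nabla f_k(\theta_k)\mid\mathcal F_k]. \tag{8}
$$

*Proof of Lemma 1.* Let $p=\nabla M(x)$ and $y=y(x)$, so that $y=x-\alpha p$ by (3). The inequality $M(x)\le F(x)$ reads $F(y)\le F(x)-\frac\alpha2\|p\|^2$. At the point $z\doteq(1-t)x+ty=x-t\alpha p\in\Theta$,

$$
\begin{aligned}
f(x)-t\alpha\langle\nabla f(x),p\rangle-\tfrac L2t^2\alpha^2\|p\|^2
&\le f(z)\le F(z)\\
&\le(1-t)F(x)+tF(y)+\tfrac\rho2t\alpha^2\|p\|^2\\
&\le F(x)-\tfrac m2t\alpha\|p\|^2 .
\end{aligned}\tag{9}
$$

The four steps use Taylor's inequality, $f\le F$, inequality (2), and the bound on $F(y)$. Rearranging and dividing by $t\alpha$ gives (5). ∎

*Proof of Theorem 3.1.* Let $p_k=\nabla M(\theta_k)$ and $y_k=y(\theta_k)=\theta_k-\alpha p_k$. Use $y_k$ as a candidate in the minimum defining $M(\theta_{k+1})$. Projection onto $\Theta$ does not increase the distance to $y_k\in\Theta$, so

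$$
M(\theta_{k+1})\le F(y_k)+\frac{\|\theta_k-\eta_kg_k-y_k\|^2}{2\alpha}
=M(\theta_k)-\eta_k\langle g_k,p_k\rangle+\frac{\eta_k^2\|g_k\|^2}{2\alpha}. \tag{10}
$$

Apply Lemma 1 to each realization of $f_k$, with $t=m/(1+2\alpha L)\in(0,1]$. This choice gives $\alpha Lt\le m/2$. Since $p_k$ is bounded and $\mathcal F_k$-measurable, (8) yields

$$
\mathbb E\langle g_k,p_k\rangle=\mathbb E\langle\nabla f_k(\theta_k),p_k\rangle\ \ge\ \frac m4\,\mathbb E\|p_k\|^2-\frac{1+2\alpha L}{\alpha m}\,\Gamma_k. \tag{11}
$$

Take expectations in (10), insert (11), and sum over $k<K$. As $M\ge\inf_\Theta F$,

$$
\frac m4\sum_{k<K}\eta_k\,\mathbb E\|p_k\|^2\le M(\theta_0)-\inf_\Theta F+\frac{\varsigma_F^2}{2\alpha}\sum_{k<K}\eta_k^2+\frac{1+2\alpha L}{\alpha m}\sum_{k<K}\eta_k\Gamma_k .
$$

Dividing by $mS_K/4$ gives (6). ∎

*Proof of Theorem 3.2.* Payoffs are bounded, so all value gaps are at most some $B>0$. Hence

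$$\mathbb E[e_{i,k}\mid\mathcal F_k]\le\min\{B,\bar\varepsilon_{i,k}\}\le\sqrt{B\,\bar\varepsilon_{i,k}} .$$

If every $\ell_i$ is positive, put $c\doteq\min_i\ell_i\varepsilon_{i,\mathrm{opt}}$. Then $\Gamma_k\le\sqrt B\,\Delta_k/c$, and (6) implies (7) with $C_3=C_0\sqrt B/c$.

If some $\ell_i=0$, the functions $R_i(\pi_i;\cdot)$ have identical gradients and so differ by constants on $\Theta$. A single policy is then a best response at every $\theta$. Regarding it as agent $i$'s oracle output preserves both the iterates and Assumption 2, and makes $e_{i,k}=0$. The same bound follows with the minimum defining $c$ taken over the remaining agents, or with $c=1$ if there are none.

Under the stated conditions on $\eta_k$ and $\Delta_k$, each term on the right of (7) tends to zero. ∎

If the accuracies $\bar\varepsilon_{i,k}$ are $\mathcal F_k$-measurable random variables, the same proof gives (7) with $\mathbb E[\Delta_k]$ in place of $\Delta_k$.

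## C Further Discussion

The proofs above do not depend on the following remarks.

### C.1 Recovering the Original Constants

The theorem in [7] leaves its constants unspecified. Its proof gives $C_1=2/m$, $C_2=1/(\alpha m)$, and $C_3=2D/(\alpha m)$, where $D$ is the diameter of $\Theta$. Lemma 1 also yields these values.

Fix a realization, and form $f^*$ from $f_k$ by replacing each $\pi_i^k$ with any $\pi_i^*\in\Pi_i^*(\theta_k)$. Then $f^*(\theta_k)=F(\theta_k)$, so letting $t\downarrow0$ in (5) gives $\langle\nabla f^*(\theta_k),p_k\rangle\ge\frac m2\|p_k\|^2$. Moreover,

$$\|p_k\|\le D/\alpha,\qquad\|\nabla f_k(\theta_k)-\nabla f^*(\theta_k)\|\le\beta_1\sum_i\ell_i\operatorname{dist}(\pi_i^k,\pi_i^*).$$

Taking the infimum of these distances over best responses and using Assumption 3,

$$
\langle\nabla f_k(\theta_k),p_k\rangle\ge\frac m2\|p_k\|^2-\frac D\alpha\,\beta_1\sum_i\ell_i\,\varepsilon_{i,\mathrm{opt}}\sqrt{e_{i,k}} .
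$$

By Jensen's inequality, (11) can be replaced with $\mathbb E\langle g_k,p_k\rangle\ge\frac m2\mathbb E\|p_k\|^2-\frac D\alpha\Delta_k$. The same telescoping sum gives the three constants.

### C.2 Why the Intermediate Point Is Needed

One might hope to take $t=1$ in (5) and simply replace $L$ by $\rho$. That would give (6) with oracle coefficient $2/(\alpha m)$, which is false for general maxima of smooth functions.

To see this, let $\Theta=[-1,1]$ and $L\ge2\rho>0$, and define

$$F(x)=-\tfrac\rho2x^2,\qquad f_a(x)=F(x)-\tfrac{L-\rho}2(x-a)^2\quad(a\in\Theta).$$

Each $f_a'$ is $L$-Lipschitz, and $F=\max_af_a$ is $\rho$-weakly convex. Start at $0<x\le\min\{1/2,m\}$, use exact gradients, and let the oracle return $a=Lx/(L-\rho)\in\Theta$. Then $f_a'(x)=0$, so the iterate never moves. The value gap is $e=\rho^2x^2/(2(L-\rho))$ and $y(x)=x/m$, so

$$|M'(x)|^2=\frac{\rho^2x^2}{m^2}=\frac{2(L-\rho)}{m^2}\,e .$$

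Any valid oracle coefficient is therefore at least $2(L-\rho)/m^2\ge L/m^2$, which exceeds $2/(\alpha m)$ when $\alpha$ is close to $1/\rho$. For $1/L\le\alpha<1/\rho$, Theorem 3.1 has $C_0\le12L/m^2$, within a constant factor of this lower bound.
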